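# Reinforcement Learning with Delayed Observations and No Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** When states reach a reinforcement learning (RL) agent late, some of them are still in transit when an episode ends. Existing regret bounds assume that the agent waits for them. We ask what happens if it cannot. Consider a time-homogeneous MDP with $S$ states, $A$ actions and horizon $H\ge 4S$, played for $K$ episodes under a constant delay, where the last $m\le H/10$ states of each episode never arrive. We show that the minimax regret grows as $mA^{1/3}K^{2/3}\exp(\tilde\Theta(Sm/H))$, up to logarithms and a polynomial in $S$. Thus one lost state per episode already rules out $\sqrt K$ regret, and polynomial learning ends at $m=\tilde\Theta(H/S)$. For geometric inter-arrival times, polynomial learning ends when the channel stalls with probability $\tilde\Theta(1/S)$ per step. The upper bounds come from shortening a policy without seeing its current state. The lower bounds use an MDP in which delay makes every shortcut a gamble.

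## 1 Introduction

In many control systems, an agent must act before it learns the outcome of its recent actions. Chen et al. (2023) showed that such delays are compatible with efficient RL. Although a policy now depends on a sequence of past actions, the regret is $\tilde O(\sqrt{\mathrm{poly}(H)SAK})$ for every length of delay. Lee and Jamieson (2026) later determined the minimax rate.

Both results give the agent hindsight: after each episode, it receives every state that is still in transit. A system that resets its channel with each new task, or that can wait only briefly between tasks, does not provide this. The amount of data at stake can be large. In the model of Chen et al., delays accumulate, so geometric inter-arrival times leave a constant fraction of the episode in transit. We ask:

*Can an agent learn to act under delay if it does not wait for the late observations?*

**Why existing analyses do not extend.** Optimistic algorithms rely on seeing the transitions responsible for their mistakes. Without hindsight, a mistake near the end of an episode can be repeated forever. Results for randomly missing observations do not help, because they require every step to be observed with positive probability. To examine the ending of its policy, the agent must play that ending early. It must therefore save time elsewhere, without knowing its current state.

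**Our results.** We determine the cost of saving this time, up to logarithms in the exponent.

- For constant delays with $m$ lost states, we give an algorithm with regret
$$\tilde O\big(HS\sqrt{AK}+mS^4e^{4Sm/H}A^{1/3}K^{2/3}\big)$$
(Theorem 4.2). It mixes optimistic planning with occasional *rehearsals*, which play the ending of the current policy early enough to be observed.

- We prove a lower bound of order
$$m\min\big\{K,\ e^{cSm/(H\log^2(H/S))}A^{1/3}K^{2/3}\big\}$$
(Theorem 4.3). Hence the rate $K^{2/3}$ is optimal even for $m=1$, and an exponential factor is unavoidable.

- For stochastic delays, we give a general upper bound (Theorem 5.1). For a channel that stalls with probability $\delta$ at each step, the number of episodes needed to learn is $\exp(\tilde\Theta(S\delta))$, up to polynomial factors (Theorem 5.2).

### 1.1 Related Work

Delayed MDPs were studied through state augmentation by Katsikopoulos and Engelbrecht (2003) and Walsh et al. (2007). With hindsight, Lee and Jamieson (2026) obtain the optimal leading term $\tilde\Theta(H\sqrt{(d\wedge S)SAK})$ for time-homogeneous MDPs with maximal delay $d$. Hindsight is also the assumption behind the results of Lee et al. (2023) for partially observed MDPs. We know of no earlier regret analysis of delayed observations in which the undelivered states are lost. In offline RL, Nidadala and Guthi (2026) give examples where short trajectory segments do not identify the optimal policy.

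The closest technical work compares reaching probabilities at different horizons. Li et al. (2021) show that quadrupling the horizon of a Markov chain changes such a probability by a factor of at most $S^{O(S)}$. For fully observed MDPs, Zhang et al. (2022) show that removing a $1/(S+2)$ fraction of the horizon costs a factor of at most $S^2$. The idea of deleting loops from trajectories comes from this line of work. Iterating a single deletion gives an exponent of order $(Sm/H)\log S$. Proposition 3.2 handles delayed policies and avoids the factor $\log S$.

Our hard instance counts modulo a random prime, a device from probabilistic automata (Freivalds, 1982; see also Ambainis, 1996). The rate $K^{2/3}$ for costly information is familiar from partial monitoring (Cesa-Bianchi et al., 2006).

### 1.2 MDP Preliminaries

An MDP $(\mathcal S,\mathcal A,H,r,p)$ has $S\ge2$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$ and a known initial state $s_1$. The unknown kernel $p$ is the same at every step. Some link between steps is needed, since otherwise the lost transitions could not be learned at all. We write $\mathbb P_p^\pi$ and $\mathbb E_p^\pi$ for probability and expectation under policy $\pi$, and $V_p^\pi=\mathbb E_p^\pi\sum_{h=1}^H r(s_h,a_h)$.

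**Notation.** Let $a\wedge b=\min\{a,b\}$, $[i,j)=\{i,\dots,j-1\}$ and $\iota=\log(2SAHK)$. The letters $c,C$ denote positive absolute constants. The Hellinger distance is given by $\mathsf D^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. It satisfies $\mathrm{TV}\le \mathsf D$ and $\mathsf D^2\le\mathrm{KL}$.

## 2 Problem Formulation

The state $s_h$ and its reward arrive at time $h+d_h$. We use the inter-arrival model of Chen et al. (2023), with a law that does not depend on the state, action or step.

**Assumption 2.1.** The initial delay $d_1$ is a known nonnegative integer. The increments $\Delta_h=d_{h+1}-d_h\in\{0,1,\dots\}$ are i.i.d. with a known law. They are independent across episodes and independent of the randomness in the transitions.

A policy is *executable* if $a_h$ depends only on $s_1$, the states that have arrived by time $h$, their arrival times, past actions and private randomness. The agent may wait a fixed number $w\ge0$ of steps after each episode.

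> **Protocol 1: Delayed observations without hindsight.** In each of $K$ episodes:
> 1. The agent plays an executable policy for $H$ steps.
> 2. It receives the states that arrive by time $H+w$.
> 3. All other states and rewards of the episode are lost.

Since states arrive in order, the agent is left with a prefix $s_1,\dots,s_L$, where $L\ge1$ because $s_1$ is known. We call the transitions at steps $h<L$ *delivered*. Hindsight corresponds to $w=\infty$. We measure performance by
$$\mathrm{Regret}(K)=K\max_{\pi\text{ executable}}V_p^\pi-\mathbb E[\text{total reward in $K$ episodes}].$$

A *constant delay with $m$ lost states* means that $d_h\equiv d$ and $m=d-w$ satisfies $1\le m<H$. In this case $L=H-m$ and $m\le d$.

## 3 Construction of Rehearsal Policies

For a function $\xi:\mathcal S\times\mathcal A\to[0,\infty)$, define
$$Z[i,j)=1\wedge\sum_{h=i}^{j-1}\xi(s_h,a_h).$$
In the regret analysis, $\xi$ will be the unknown error of a model. A rehearsal must expose the error in the ending of a policy, wherever that error lies.

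**Definition 3.1.** Let $1\le n\le W$ and $n<H$, and suppose that $L\ge H-n$ almost surely. An *$(n,W,\kappa)$-rehearsal scheme* assigns to each kernel $p'$ and deterministic executable policy $\pi$ an executable policy $\rho$ such that:

1. $\rho$ follows $\pi$ except possibly in the last $W$ steps;
2. for every $\xi\ge0$, we have $\mathbb E_{p'}^\pi Z[H-n,H)\le\kappa\,\mathbb E_{p'}^\rho Z[1,L)$.

### 3.1 Shortening a Delayed Policy

Fix a kernel and a constant delay $d$. Let $R_t(x,y)$ be the largest probability of being at $y$ after exactly $u$ steps, over all $0\le u\le t$ and all executable policies started from the known state $x$.

**Proposition 3.2.** If $1\le m\le d$ and $t\ge\max\{6m,2S\}$, then for all $x,y$,
$$R_{t+m}(x,y)\le 500\,S^7\,2^{12Sm/t}\,R_t(x,y).$$

Appendix A.1 contains the proof. Every trajectory has loops of total length at least $m$ that meet a single window of length $3m$. Deleting a loop would ordinarily require guessing the state at which it occurs. However, a delayed policy cannot react within $m$ steps, so four such guesses suffice for the whole window.

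### 3.2 Playing the Ending Early

Consider a constant delay with $m$ lost states. Set
$$t=(L-1-m)\wedge4Sm,\qquad h_0=L-m-t.$$
Given $p'$ and $\pi$, the policy $\rho$ acts as follows.

1. Follow $\pi$ before time $h_0$, and draw $(x,y)$ uniformly from $\mathcal S^2$.
2. Run a policy attaining $R_t(x,y)$ in the model $p'$ for its $u\le t$ steps, acting as if $s_{h_0}=x$.
3. Draw an action sequence from the law of $(a_L,\dots,a_{H-1})$ under $\mathbb P_{p'}^\pi(\cdot\mid s_L=y)$, and play it. Act arbitrarily afterwards, or if the conditioning event is null.

**Proposition 3.3.** If $H\ge4S$ and $m\le H/10$, this is an $(m,\,6Sm,\,4000S^9e^{12Sm/H})$-rehearsal scheme.

See Appendix A.2 for the proof.

## 4 RL with Constant Delays and Regret Analysis

Algorithm 1 adds rehearsals to optimistic planning (Jaksch et al., 2010). Let $\beta=(S+2)\iota$ and $B=32S^2A\iota^2$.

> **Algorithm 1: Optimistic planning with rehearsals.**
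>
> **Input:** an $(n,W,\kappa)$-rehearsal scheme. Set $\eta=\frac12\wedge\big(n^2\kappa B/(W^2K)\big)^{1/3}$.
>
> For episode $k=1,\dots,K$:
> 1. From the transitions delivered so far, compute the counts $N_k(s,a)$ and the empirical kernel $\hat p_k$.
> 2. Let $\mathcal B_k$ contain all kernels $p'$ with $N_k(s,a)\,\mathsf D^2(\hat p_k(\cdot|s,a),p'(\cdot|s,a))\le\beta$ for every visited pair $(s,a)$.
> 3. Choose $(p_k,\pi_k)$ to maximize $V_{p'}^\pi$ over $p'\in\mathcal B_k$ and deterministic executable $\pi$.
> 4. With probability $\eta$, play the rehearsal $\rho_k$ of $(p_k,\pi_k)$. Otherwise play $\pi_k$.

Our guarantees are statistical. Planning under delay is NP-hard even when the model is known (Walsh et al., 2007).

### 4.1 Regret Bound

**Lemma 4.1.** Under Assumption 2.1, Algorithm 1 with any $(n,W,\kappa)$-rehearsal scheme satisfies
$$\mathrm{Regret}(K)\le C\Big(H\sqrt{BK}+(n^2W\kappa B)^{1/3}K^{2/3}\Big).$$

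We prove this in Appendix B.1. Substituting the parameters of Proposition 3.3 gives our main upper bound.

**Theorem 4.2 (Regret without hindsight).** Consider a constant delay with $m\le H/10$ lost states, and let $H\ge4S$. Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\Big(HS\sqrt{AK}\,\iota+m\,S^4e^{4Sm/H}A^{1/3}(K\iota)^{2/3}\Big).$$

**Influence of the delay.** The bound depends on the delay only through $m=d-w$. When $m\le H/S$, the coefficient of $K^{2/3}$ depends on $H$ only through $\iota$.

**Need for a long horizon.** If $L\le S-2$, a deterministic path can postpone the only important decision until time $L$. Its outcome is then never delivered, and the regret is linear. Conversely, Theorem 5.1 below gives sublinear regret whenever $L>S$.

### 4.2 Lower Bounds on Regret

**Theorem 4.3.** Consider a constant delay with $m$ lost states. Let $S,A\ge3$ and $H\ge4S$. For every $K$ and every algorithm, there is an MDP on which
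$$\mathrm{Regret}(K)\ge c\,m\min\left\{K,\ \exp\Big(\frac{cSm}{H\log^2(H/S)}\Big)A^{1/3}K^{2/3}\right\}.$$

The proof occupies Appendix B.2. In the common range of Theorems 4.2 and 4.3, we obtain the following conclusions.

**One lost state changes the rate.** Waiting $d$ steps allows regret $\tilde O(\sqrt K)$, whereas waiting $d-1$ steps forces regret $\Omega(K^{2/3})$. For $m\le H/S$ and large $K$, the two theorems match in $m$, $A$, $H$ and $K$ up to logarithms.

**A threshold near $H/S$.** If $m=O((H/S)\log H)$, then $\mathrm{poly}(H,A,1/\varepsilon)$ episodes bring the average regret below $\varepsilon$. If $m=\omega((H/S)\log^3H)$, the regret is $\Omega(mK)$ for every $K$ polynomial in $H$. When $H=O(S)$, the two exponents agree up to a constant factor, and the threshold is of order exactly $\log S$.

**Role of the delay in the hard instance.** The instance is a corridor of gates. Each gate draws a small random prime and checks the time spent inside it modulo that prime. An agent that saw the prime could cross the gate in logarithmic time without risk. A delayed agent can cross safely by spending the prescribed time, but every faster attempt fails with probability at least $1/2$. To observe the end of the corridor, it must win $\tilde\Omega(Sm/H)$ such gambles in one episode.

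## 5 RL with Stochastic Delays and Regret Analysis

Under stochastic delays, the number $L$ of delivered states is random. The agent can base its rehearsals on any quantile of $L$.

**Theorem 5.1.** Suppose Assumption 2.1 holds. Let $\ell$ be an integer with $S<\ell\le H$ and $q=\mathbb P(L\ge\ell)>0$. With a suitable rehearsal scheme, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le H^{C(1+S\log(H/\ell))}\,q^{-1/3}(AK\iota)^{2/3}.$$

The scheme is constructed in Appendix C.1. We now specialize to the geometric inter-arrival times mentioned by Chen et al. (2023). Let $d_1=w=0$ and $\mathbb P(\Delta_h=j)=(1-\delta)\delta^j$. At each time $2,\dots,H$, this channel stalls with probability $\delta$ and otherwise delivers the next state.

**Theorem 5.2.** For this channel, let $\delta\le1/4$, $A\ge2$ and $H\ge4S$.

1. Algorithm 1 achieves $\mathrm{Regret}(K)\le H^{C(1+S\delta)}(AK\iota)^{2/3}$.
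2. If $S\delta\ge C\log^3H$ and $K\le\exp\big(cS\delta/\log^2(H/S)\big)$, then every algorithm has $\mathrm{Regret}(K)\ge\delta HK/16$ on some MDP.

Appendix C.2 proves both parts. With hindsight, every stall probability permits polynomial learning. Without it, the tolerable stall probability is $1/S$, up to logarithms.

## 6 Conclusion

Hindsight is essential to the known guarantees for RL with delayed observations. Without it, constant delays force regret of order $K^{2/3}$, and polynomial learning tolerates the loss of only a $\tilde\Theta(1/S)$ fraction of each episode. For constant delays, our bounds leave a factor $S^4$ in the coefficient and a factor $\log^2(H/S)$ in the exponent. Closing these gaps and handling state-dependent delays remain open.

## A Omitted Proofs in Section 3

### A.1 Proof of Proposition 3.2

Running one policy after another gives
$$R_{t+t'}(x,z)\ge R_t(x,y)R_{t'}(y,z).\tag{1}$$
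In this subsection, trajectories start at $s_0=x$, and step $i$ leads from $s_i$ to $s_{i+1}$. A trajectory *closes* a set of steps $J$ if $s_i=s_j$ for every maximal interval $[i,j)$ of $J$.

**Lemma A.1.** Fix a deterministic executable policy and a set $J\subseteq[0,u)$. Suppose the steps outside $J$ can be split, in order, into $k$ groups, each of which is an interval or lies within $d$ consecutive steps. Then
$$\mathbb P(\text{the trajectory closes }J,\ s_u=y)\le S^{k-1}R_{u-|J|}(x,y).$$

*Proof.* Discard empty groups. If none remain, the event forces $y=x$ and the claim is trivial. Otherwise, let $[i_l,j_l)$ be the smallest interval containing the $l$-th group $G_l$.

Each gap before, between or after these intervals is empty or a maximal interval of $J$. On the event in question, therefore, $s_{i_1}=x_0:=x$, $s_{j_k}=x_k:=y$, and $s_{j_l}=s_{i_{l+1}}=:x_l$ for $0<l<k$.

Fix $x_1,\dots,x_{k-1}$. Let $F_l$ be the event that $s_{i_l}=x_{l-1}$, $s_{j_l}=x_l$, and the trajectory closes $J\cap[i_l,j_l)$. We claim that
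$$\mathbb P(F_l\mid s_0,\dots,s_{i_l})\le R_{|G_l|}(x_{l-1},x_l).\tag{2}$$
We may assume $s_{i_l}=x_{l-1}$. If $G_l$ is an interval, (2) holds because the continuation of the policy after a fixed history is executable from $x_{l-1}$.

Otherwise $j_l-i_l\le d$, so the conditioning fixes all actions in $[i_l,j_l)$. Write $G_l=\{h_1<\dots<h_v\}$, $y_0=x_{l-1}$ and $y_v=x_l$. The left side of (2) equals
$$\sum_{y_1,\dots,y_{v-1}}\ \prod_{i=1}^v p(y_i\mid y_{i-1},a_{h_i})\prod_{i=1}^{v-1}\lambda_i(y_i).$$
Here $\lambda_i(y)\le1$ is the probability that the fixed actions strictly between $h_i$ and $h_{i+1}$ lead from $y$ back to $y$. Dropping these factors leaves the probability that the sequence $a_{h_1},\dots,a_{h_v}$ leads from $x_{l-1}$ to $x_l$. This proves (2).

Since $F_l$ is determined by time $j_l\le i_{l+1}$, the bounds (2) multiply. Apply (1) and sum over the $S^{k-1}$ choices of $x_1,\dots,x_{k-1}$. ∎

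Now take a deterministic policy attaining $R_{t+m}(x,y)$ after $u$ steps. We may assume $t<u\le t+m$. Let $g=\lfloor t/(2S)\rfloor>t/(4S)$. Divide $[0,u)$ into consecutive *cells* of length $g$, the last possibly shorter. Since $u\le7t/6$, there are at most $5S$ cells.

**Finding loops.** For a given trajectory, let $U$ be a largest union of cells that it closes. Consider the initial states of the cells outside $U$, together with $s_u$. These states are distinct: if two of them coincided, at times $i<j$, the trajectory would also close $U\cup[i,j)$. Hence at most $S-1$ cells lie outside $U$, and $|U|\ge u/2$.

Cover $[0,u)$ by $\lceil u/(3m)\rceil\le u/(2m)$ intervals of length at most $3m$. One of them, $I$, satisfies $|U\cap I|\ge m$. Let $J$ be the union of the maximal intervals of $U$ that meet $I$. The trajectory closes $J$, and $u-|J|\le t$.

The steps outside $J$ form one interval to the left of $I$, three groups inside $I$ that each lie within $m\le d$ consecutive steps, and one interval to the right of $I$. Lemma A.1 applies with $k=5$, so each such $J$ contributes probability at most $S^4R_t(x,y)$.

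**Counting the sets $J$.** On each side of $I$, the set $J$ is empty or an interval adjoining $I$. It is therefore determined by:

- its first and last cells;
- the first cell meeting $I$;
- which of the $\lfloor3m/g\rfloor+2$ cells starting there belong to $J$.

There are at most $(5S)^3\,2^{3m/g+2}\le500S^3\,2^{12Sm/t}$ possibilities. A union bound finishes the proof. ∎

### A.2 Proof of Proposition 3.3

We have $L-1-m\ge H-3m\ge0.7H$. Hence $t\ge\max\{6m,2S\}$, and Proposition 3.2 gives
$$R_{t+m}\le\Gamma R_t,\qquad \Gamma=4000S^7e^{12Sm/H}.$$
The policy $\rho$ differs from $\pi$ only in the last $t+2m+1\le6Sm$ steps.

All probabilities below are under $p'$. Let $\psi(y)=\mathbb E^\pi[Z[L,H)\mid s_L=y]$, with $\psi(y)=0$ if the event is null. Since $m\le d$, the actions $a_L,\dots,a_{H-1}$ of $\pi$ are determined by $s_1,\dots,s_L$. If stage 2 of $\rho$ ends at $y$, stage 3 therefore reproduces the conditional law of the last $m$ transitions of $\pi$. These transitions are delivered, because $h_0+t+m=L$. Thus
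$$\mathbb E^\rho Z[1,L)\ge S^{-2}\sum_{x,y}\mathbb P^\pi(s_{h_0}=x)R_t(x,y)\psi(y).$$
Conditioning on the history at time $h_0$ also gives
$$\mathbb P^\pi(s_L=y)\le\sum_x\mathbb P^\pi(s_{h_0}=x)R_{t+m}(x,y).$$
Together these yield $\mathbb E^\pi Z[L,H)\le S^2\Gamma\,\mathbb E^\rho Z[1,L)$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

**Valid optimism.** The delays can be drawn before each episode. The successive delivered transitions from a pair $(s,a)$ can therefore be read from an i.i.d. sequence with law $p(\cdot|s,a)$. For the empirical law $\hat\mu$ of $N$ samples from a distribution $\mu$ on $S$ points,
$$\mathbb P\big(N\,\mathrm{KL}(\hat\mu\|\mu)>\beta\big)\le(N+1)^Se^{-\beta}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Take a union bound over $(s,a)$ and $N\le KH$. Then $p\in\mathcal B_k$ for all $k$, except with probability $1/(KH)$. Episodes with $p\notin\mathcal B_k$ thus contribute at most $1$ to the regret.

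Call the other episodes *good*. In a good episode, $V_{p_k}^{\pi_k}\ge\max_\pi V_p^\pi$, and the triangle inequality gives
$$\xi_k(s,a):=\mathsf D^2(p(\cdot|s,a),p_k(\cdot|s,a))\le\frac{8\beta}{N_k(s,a)+1}.$$

**Summation of counts.** Define $Z_k$ from $\xi_k$, and let $L_k$ be the value of $L$ in episode $k$. Using $1\wedge x\le2\log(1+x)$,
$$\sum_{k\text{ good}}Z_k[1,L_k)\le8\beta\sum_{s,a}\sum_k\left(1\wedge\frac{N_{k+1}(s,a)-N_k(s,a)}{N_k(s,a)+1}\right)\le16\beta SA\iota\le B.$$
Put $u_k=\mathbb E_p^{\pi_k}Z_k[1,H-n)$ and $v_k=\mathbb E_p^{\rho_k}Z_k[1,L)$. Goodness is determined before the episode, and $L\ge H-n$. Hence
$$\mathbb E\sum_{k\text{ good}}u_k\le2B,\qquad\mathbb E\sum_{k\text{ good}}v_k\le B/\eta.\tag{3}$$

**Regret analysis.** Lemma D.1 and Definition 3.1 give
$$\mathbb E_{p_k}^{\pi_k}Z_k[1,H)\le25u_k+\kappa\,\mathbb E_{p_k}^{\rho_k}Z_k[1,L)\le25(u_k+\kappa v_k).$$
Split the reward into the steps before $H-n$ and the remaining $n+1\le2n$ steps. Applying the total variation bound of Lemma D.1 to each part,
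$$\begin{aligned}
V_{p_k}^{\pi_k}-V_p^{\pi_k}&\le4H\sqrt{u_k}+2n\big(1\wedge20\sqrt{u_k+\kappa v_k}\big)\\
&\le44H\sqrt{u_k}+\big(2n\wedge40n\sqrt{\kappa v_k}\big).
\end{aligned}$$
A rehearsal loses at most $W$ more than $\pi_k$. By (3) and the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(K)\le1+44H\sqrt{2BK}+\eta KW+\big(2nK\wedge40n\sqrt{\kappa BK/\eta}\big).$$
Let $\eta_0=(n^2\kappa B/(W^2K))^{1/3}$. If $\eta=\eta_0$, the last term is at most $40\eta_0KW$. Otherwise $\eta_0>1/2$, and it is at most $2nK\le4\eta_0KW$. Since $\eta_0KW=(n^2W\kappa B)^{1/3}K^{2/3}$, the lemma follows. ∎

### B.2 Proof of Theorem 4.3

Both of our instances have a state $z$ and $A'\ge2$ *test actions*. A *test* is the use of one of these actions at $z$, and it occurs at most once per episode. In the MDP $M_0$, a test leads to a *good* or a *bad* state with equal probabilities. In $M_a$, the test action $a$ leads to the good state with probability $1/2+\varepsilon$, and everything else is unchanged.

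Write $V_a^\pi$ and $V_a^*$ for values and optimal executable values in $M_a$. Let $v(\pi)$ be the probability in $M_0$ that $\pi$ makes a delivered test.

**Lemma B.1.** Let $G,\Lambda>0$. Suppose each deterministic executable $\pi$ has weights $\theta_a(\pi)\ge0$ with $\sum_a\theta_a(\pi)\le1$ such that, for all $\varepsilon\in(0,1/4]$,
$$V_0^*-V_0^\pi\ge\Lambda v(\pi),\qquad V_a^*-V_a^\pi\ge\varepsilon G(1-\theta_a(\pi)).$$
Then the worst-case regret $R$ of any algorithm over these MDPs satisfies
$$R\ge\min\big\{GK/16,\ (G^2\Lambda A'K^2)^{1/3}/8\big\}.$$

*Proof.* Given its random seed and past data, the algorithm plays a deterministic executable policy in each episode. Let $\bar\theta_a$ be the average of $\theta_a$ over these $K$ policies, and let $n_a$ count the delivered tests of $a$. The first hypothesis gives $\sum_a\mathbb E_0n_a\le R/\Lambda$.

By the chain rule, the KL divergence between the laws of the seed and data in $M_0$ and $M_a$ is
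$$-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0n_a\le3\varepsilon^2\,\mathbb E_0n_a.$$
Pinsker's and Jensen's inequalities give
$$\frac1{A'}\sum_a\mathbb E_a\bar\theta_a\le\frac1{A'}+\varepsilon\sqrt{\frac{3R}{2\Lambda A'}}.$$
For $\varepsilon=\frac14\wedge\frac15\sqrt{\Lambda A'/R}$, this is at most $3/4$. The second hypothesis then gives $R\ge\varepsilon GK/4$, which rearranges to the claim. ∎

**A three-state instance.** We adapt an example of Li et al. (2021) in which the agent should leave a state only near the end of the episode. The agent starts at $z$, where every action pays $3/8$. One action stays at $z$, and the other $A'=A-1$ are tests. The good state pays $1$, and moves to the bad state with probability $1/m$ at each step. The bad state is absorbing and pays $0$.

Before its test, the agent sees only $z$. A deterministic policy therefore tests a fixed action at a fixed time $H-u$, or never tests, which we count as $u=0$. Its value in $M_0$ is $3H/8+f(u)$, where
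$$f(u)=\frac{\phi(u)}2-\frac{3u}8,\qquad\phi(u)=\sum_{i=0}^{u-1}(1-1/m)^i.$$
The test is delivered exactly when $u\ge m+1$. In that case, monotonicity and convexity of the summands give
$$\frac{\phi(u)}u\le\frac{\phi(m+1)}{m+1}\le\frac{1+e^{-1}}2<\frac34,$$
so $f(u)\le0$. For $u_0=\lceil m/4\rceil$, Bernoulli's inequality gives $\phi(u_0)\ge7u_0/8$, so $f(u_0)\ge m/64$. We may thus take $\Lambda=m/64$.

A maximizer $u^*$ of $f$ has $\phi(u^*)\ge m/32$, so $V_a^*\ge V_0^*+\varepsilon m/32$. A policy that does not test $a$ has the same value in $M_a$ as in $M_0$. Lemma B.1 applies with $G=m/32$ and $\theta_a(\pi)=\mathbb 1\{\pi\text{ tests }a\}$, giving
$$R\ge c\,m\min\{K,\ A^{1/3}K^{2/3}\}.\tag{4}$$

**The corridor.** We describe this instance in enough generality to reuse it for stochastic delays. Fix integers $g\ge2$, $m\ge8g$ and $2\le t_1\le H-m/2$, and a nondecreasing function $b:\{t_1,t_1+1,\dots\}\to\{1,\dots,g\}$. Set
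$$g_i=b(t_i),\qquad t_{i+1}=t_i+g_i.$$
Let $t_{N+1}$ be the last term not exceeding $H-m/2$, and put $u=H-t_{N+1}$. Then $m/2\le u<5m/8$.

Let $Y$ be the least integer with $\sum_{q\le Y}\log q\ge2\log g$, where $q$ ranges over primes. Chebyshev's estimate $\sum_{q\le Y}\log q\ge cY$ gives $Y^2\le C_1\log^2(2g)$ for an absolute constant $C_1\ge1$. A *random prime* is a prime $q\le Y$ drawn with probability proportional to $\log q$. It divides any fixed integer in $\{1,\dots,g\}$ with probability at most $1/2$.

The MDP starts with a deterministic path of $t_1-1$ states, followed by gates $1,\dots,N$ and the state $z$.

- Gate $i$ has states $(i,q,j)$, with $q\le Y$ prime and $j\in\mathbb Z_q$. It therefore has at most $C_1\log^2(2g)$ states.
- A gate is entered with a fresh random prime and $j=0$.
- One action increments $j$. All other actions *exit*. An exit leads to the next gate, or to $z$ after gate $N$, if $j\equiv g_i-1\pmod q$. Otherwise it leads to the bad state.
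- All $A'=A$ actions at $z$ are tests. The good and bad states are absorbing. The good state pays $1$, and all other states pay $0$.

Let $h_z$ be the time at which $z$ is reached, or $\infty$ if it is not. Define $G(\pi)=\mathbb E^\pi(H-h_z)_+$, and let $G_a(\pi)$ be the contribution of trajectories that test $a$. Spending exactly $g_i$ steps in each gate reaches $z$ surely at time $t_{N+1}$. Hence $\max_\pi G(\pi)\ge u$.

An agent that enters gate $i$ at time $h$ *gambles* if it spends fewer than $g_i\wedge b(h)$ steps there, counting the exit.

**Lemma B.2.** Fix a delay sequence with $L\le H-m$ and $d_h\ge b(h)$ for $t_1\le h\le H$. Let $\alpha$ be the probability that a deterministic executable policy $\pi$ gambles at least once. Then
$$v(\pi)\le\alpha\,2^{-3m/(8g)},\qquad G(\pi)\le u-\alpha u/4.$$

*Proof.* Suppose gate $i$ is entered at time $h$. The next $b(h)$ actions are chosen before $s_h$ arrives. Given the earlier history, whether and when the agent gambles is therefore independent of the new prime. A gamble of length $k$ succeeds only if the prime divides $g_i-k\in\{1,\dots,g\}$, which has probability at most $1/2$. A failure leads to the bad state. The number $X$ of successful gambles thus satisfies
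$$\mathbb P(X\ge j)\le\alpha2^{-j}\qquad(j\ge1).$$

We claim that if gate $i$ is entered after $j$ successful gambles, its entry time $h$ is at least $t_{i-j}$. This holds for $i=1$. A successful gamble increases both $i$ and $j$, and so preserves the claim. A passage without a gamble takes at least $g_i\wedge b(h)\ge g_{i-j}$ steps, by monotonicity of $b$, and also preserves it. Treating $z$ as gate $N+1$, we obtain
$$H-h_z\le u+gX.$$

A delivered test requires $H-h_z>m$, and hence $X>3m/(8g)$. This gives the first bound. For the second, use $g\le u/4$:
$$G(\pi)\le(1-\alpha)u+u\,\mathbb P(X\ge1)+g\,\mathbb EX\le u-\alpha u/2+\alpha g\le u-\alpha u/4.\qquad∎$$

**Combining the instances.** Let $\chi=H/S\ge4$ and $g=\lceil C_2\chi\log^2\chi\rceil$. We have $\log(2g)\le(3+\log(4C_2))\log\chi$. A large enough absolute constant $C_2$ therefore ensures
$$(H/g)\,C_1\log^2(2g)\le S/8.\tag{5}$$
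If $m<8g$, the exponential in Theorem 4.3 is bounded by a constant, and (4) proves the theorem.

If $m\ge8g$, use the corridor with $t_1=2$ and $b\equiv g$. It has at most $H/g$ gates and four other states. Since $H/g>8$, it fits within $S$ states by (5). Unused states are made unreachable. Lemma B.2 applies because $d\ge m\ge g$.

Here $V_0^\pi=G(\pi)/2$ and $V_0^*=u/2$, so
$$V_0^*-V_0^\pi\ge\frac{\alpha u}8\ge\frac u8\,2^{3m/(8g)}\,v(\pi).$$
Moreover, $V_a^\pi=G(\pi)/2+\varepsilon G_a(\pi)$ and $V_a^*\ge u/2+\varepsilon u$. Lemma B.1 applies with
$$G=u,\qquad\Lambda=\frac u8\,2^{3m/(8g)},\qquad\theta_a(\pi)=G_a(\pi)/u.$$
Since $u\ge m/2$ and $m/g\ge cSm/(H\log^2\chi)$, the theorem follows. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

Fix a kernel. Let $f_t(y)$ be the maximum of $\mathbb P^\pi(s_u=y)$ over $1\le u\le t$ and executable $\pi$, starting from $s_1$.

**Lemma C.1.** For $S<\ell\le H$, we have $f_H\le\Gamma f_{\ell-1}$, where $\Gamma=(2S^3H)^{1+3S\log(H/\ell)}$.

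*Proof.* Cap all delays at $H$, which does not change what a policy sees during the episode. For $S<t\le H$, put $g=\lfloor t/(S+1)\rfloor\ge t/(3S)$. We show that
$$f_t(y)\le2S^3H\,f_{t-g}(y).\tag{6}$$

Let a deterministic $\pi$ attain $f_t(y)$ at time $u$. We may assume $u>t-g\ge Sg$. Two of the states at times $1,1+g,\dots,1+Sg$ coincide. There are at most $\binom{S+1}2S(H+1)\le2S^3H$ choices of two such times $i<j$, a state $x$ and a delay $b$. For one choice,
$$\mathbb P^\pi(s_i=s_j=x,\ d_i=b,\ s_u=y)\ge f_t(y)/(2S^3H).$$
Among the histories $\omega=(s_h,d_h)_{h\le j}$ of positive probability with $s_j=x$ and $d_j\ge b$, choose one maximizing $\mathbb P^\pi(s_u=y\mid\omega)$. Let $b'$ be its value of $d_j$. Since delays are nondecreasing, the displayed probability is at most
$$\mathbb P^\pi(s_i=x,\ d_i=b)\,\mathbb P^\pi(s_u=y\mid\omega).\tag{7}$$

Define a new policy that follows $\pi$ before time $i$. From time $i$, it simulates $\pi$ from virtual time $j$ with history $\omega$. The states of $\omega$ are supplied at their virtual arrival times. Each real state $s_{i+v}$, $v\ge1$, is held for $b'-b$ steps after it arrives, and is then supplied as the virtual state $s_{j+v}$.

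This policy is executable. Given $s_i=x$ and $d_i=b$, the virtual trajectory has the law of $\pi$ given $\omega$, because the kernel is time-homogeneous and the increments are i.i.d. The policy is therefore at $y$ at time $u-(j-i)\le t-g$ with probability at least (7). This proves (6).

Starting from $t=H$, apply (6) while $t\ge\ell$. Each application multiplies $t$ by at most $e^{-1/(3S)}$, so there are at most $1+3S\log(H/\ell)$ applications. ∎

**Lemma C.2.** Let $E=\{L\ge\ell\}$. For every executable $\pi$, there is an executable $\pi'$ whose state-action trajectory, conditioned on $E$, has the unconditional law of the trajectory of $\pi$.

*Proof.* The event $E=\{d_\ell\le H+w-\ell\}$ is decreasing in every increment. Given $E$ and $\Delta_1,\dots,\Delta_{h-1}$, the law of $\Delta_h$ has a nonincreasing density with respect to its original law. It is therefore stochastically smaller than that law.

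By monotone coupling, we can draw $\Delta_h'\ge\Delta_h$ from $\Delta_1,\dots,\Delta_h$ and fresh randomness so that, given $E$ and all earlier increments and draws, $\Delta'_h$ has the original law. On prefixes incompatible with $E$, set $\Delta'_h=\Delta_h$.

When $s_{h+1}$ arrives, the agent knows $\Delta_1,\dots,\Delta_h$. It draws $\Delta_h'$ and withholds the state from $\pi$ until time $h+1+d_1+\sum_{i\le h}\Delta_i'$. Given $E$, this simulated channel has the original law and is independent of the randomness in the transitions. ∎

Given a model $p'$, the rehearsal $\rho$ draws $(y,a)$ uniformly from $\mathcal S\times\mathcal A$. It takes a policy attaining $f_{\ell-1}(y)$ at some time $u\le\ell-1$, runs it through Lemma C.2, and plays $a$ at time $u$. On $E$, this transition is delivered. For every executable $\pi$, Lemma C.1 gives
$$\mathbb E_{p'}^\rho Z[1,L)\ge\frac q{SA}\sum_{y,a}f_{\ell-1}(y)\big(1\wedge\xi(y,a)\big)\ge\frac q{HSA\Gamma}\,\mathbb E_{p'}^\pi Z[1,H).$$
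This is an $(H-1,\,H,\,HSA\Gamma/q)$-rehearsal scheme.

Apply Lemma 4.1. The regret is also at most $HK$, and $K\wedge\sqrt{BK}\le B^{1/3}K^{2/3}$. Hence the regret is at most $CH(\kappa B)^{1/3}K^{2/3}$. Since $S<H$, the theorem follows. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** The number of lost states $H-L$ has law $\mathrm{Bin}(H-1,\delta)$. For $\ell=H-\lfloor2\delta H\rfloor$, Markov's inequality gives $\mathbb P(L\ge\ell)\ge1/2$. Also $\ell\ge H/2>S$ and $\log(H/\ell)\le3\delta$. Theorem 5.1 gives part 1.

**Lower bound.** Take $g$ as in (5), and build the corridor with
$$m=\lceil\delta H/2\rceil,\qquad t_1=\lfloor S/2\rfloor,\qquad b(t)=g\wedge\lfloor\delta t/2\rfloor.$$
For a large enough constant in the condition $S\delta\ge C\log^3H$, we have $m\ge8g$, $t_1\ge4$ and $b(t_1)\ge1$.

Every gate with $g_i<g$ satisfies $t_{i+1}\ge(1+\delta/4)t_i$. Hence $N\le H/g+5\delta^{-1}\log H$. By (5), the bound $\log(2g)=O(\log H)$ and the condition on $S\delta$, the gates use at most $S/4$ states. The whole corridor fits within $S$ states.

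The delay $d_t$ stochastically dominates $\mathrm{Bin}(t-1,\delta)$. For $t\ge t_1$, Chernoff's bound gives
$$\mathbb P\big(\mathrm{Bin}(t-1,\delta)<\delta t/2\big)\le e^{-\delta(t-1)/18}\le e^{-S\delta/72}.$$
The same bound applies to the event $H-L<m$. The delay sequence thus satisfies the hypotheses of Lemma B.2 except with probability $He^{-S\delta/72}$. Conditioning on the delays, every executable policy makes a delivered test with probability at most
$$\varepsilon_0=2^{-3m/(8g)}+He^{-S\delta/72}.$$
For suitable constants $c,C$ in the theorem, $K\varepsilon_0\le1/2$.

Consider two MDPs, indexed by $a\in\{1,2\}$. In MDP $a$, the test $a$ leads surely to the good state, and all other tests lead to the bad state. The value of $\pi$ is then $G_a(\pi)$, now averaged over the delays.

By counting its own exits, the agent knows the only time at which it can be at $z$. Both optimal values therefore equal $G^*=\max_\pi G(\pi)\ge u\ge\delta H/4$. Since $G_1(\pi)+G_2(\pi)\le G^*$, the suboptimalities of any one policy in the two MDPs sum to at least $G^*$.

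Run the algorithm on both MDPs with the same seed, delays and primes. The runs receive identical data until a test is delivered. With probability at least $1-K\varepsilon_0\ge1/2$, they play the same $K$ policies. Their regrets therefore sum to at least $KG^*/2$, and one of them is at least $\delta HK/16$. ∎

## D A Helper Inequality

The following is a finite version of the classical bounds on distances between processes in terms of the Hellinger process (Kabanov et al., 1986). We include a proof.

**Lemma D.1.** Let $\xi(s,a)=\mathsf D^2(p(\cdot|s,a),p'(\cdot|s,a))$. Let $P,P'$ be the laws of $(s_1,a_1,\dots,s_j,a_j)$ under the same executable policy and the kernels $p,p'$. The index $j$ may depend on the delays. With $Z=Z[1,j)$,
$$\mathrm{TV}(P,P')\le4\sqrt{\mathbb E_PZ},\qquad\mathbb E_{P'}Z\le25\,\mathbb E_PZ.$$
The same bounds hold with $P$ and $P'$ exchanged.

*Proof.* Condition on the delays and the private randomness of the policy. Convexity of total variation and Jensen's inequality remove this conditioning at the end. Put $\mathsf D=\mathsf D(P,P')$, $x=\sqrt{\mathbb E_PZ}$, $x'=\sqrt{\mathbb E_{P'}Z}$ and $\xi_h=\xi(s_h,a_h)$.

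The kernel $\sqrt{pp'}$ has total mass $1-\xi(s,a)/2$ at $(s,a)$. It defines a process that is killed at step $h$ with probability $\xi_h/2$. Its surviving histories through $(s_h,a_h)$ have measure $\nu_h=\sqrt{P_hP'_h}$, where $P_h,P'_h$ are the corresponding marginals. Its probability of being killed at a step $h<j$ is $\mathsf D^2/2$.

Let $\sigma$ be the first $h<j$ with $\xi_1+\dots+\xi_h\ge1$, or $\infty$ if there is none. Set
$$y_h=\tfrac12\xi_h\mathbb 1\{h<\sigma\}+\mathbb 1\{h=\sigma\},\qquad\text{so that}\qquad\sum_{h<j}y_h\le\tfrac32Z.$$
A killed process is either killed before step $\sigma$ or reaches step $\sigma$ alive. By the Cauchy–Schwarz inequality,
$$\frac{\mathsf D^2}2\le\sum_{h<j}\int y_h\,d\nu_h\le\Big(\mathbb E_P\sum_{h<j}y_h\Big)^{1/2}\Big(\mathbb E_{P'}\sum_{h<j}y_h\Big)^{1/2}\le\frac32xx'.$$
Since $Z\le1$, the triangle inequality in $\ell_2$ gives $x'\le x+\mathsf D$. Hence $\mathsf D^2\le3x(x+\mathsf D)$, which implies $\mathsf D\le4x$ and $x'\le5x$. ∎
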